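# Approximate saddle points by a single separation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Breckner, Hamel, Löhne and Tammer proved that approximate solutions of a vector-valued approximation problem extend to approximate saddle points of a generalized Lagrangean. Their assumptions include a Slater condition, reflexivity of an operator space, and a bounded set of linear minorants supporting the sublinear part of the objective. We prove their theorem at full strength by reading both multipliers off one separating hyperplane. No minimax theorem, coercivity estimate or compactness argument is needed.

## 1 Introduction

This note deals with approximate solutions of vector-valued approximation problems under a cone constraint. Saddle point theorems for approximate solutions of vector optimization problems were given by Valyi [8]. Breckner, Sekatzek and Tammer [2] studied approximation problems by means of a Lagrangean with two operator multipliers. One belongs to the constraint, and the other linearizes the sublinear part of the objective.

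The central result of Breckner, Hamel, Löhne and Tammer [1, Theorem 2] is that these multipliers exist, under the assumptions recalled in Section 3 and Theorem 1. Their proof verifies a coercivity condition in the dual variables, invokes a minimax theorem for reflexive spaces [9, Theorem 49.B], and then compares the primal and dual values.

Our purpose is to give a direct proof. We regard the linearized objective as a functional *on the operator space* and separate two convex sets of such functionals, augmented by the constraint and cost values. By the definition of reflexivity, the first coefficient of the separating hyperplane is an operator. It is the first multiplier, and the second coefficient supplies the other.

The ingredients are classical. Separation under a Slater condition is the usual way to obtain a constraint multiplier [3], [4, Section 8.3]. Linearizing a supremum by the Hahn-Banach theorem is familiar from the work of Mazur-Orlicz and König; see Simons [7]. The closest argument known to us is that of Montiel López and Ruiz Galán [5, Theorems 3.1 and 4.2], whose multipliers are functionals on a space of bounded functions. The rank-one form of the constraint multiplier is taken from [1]. Our contribution is the choice of the space and the two sets, which lets one separation do the work of the minimax theorem.

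Theorem 1 is the main result. For completeness we also prove its cone version and the characterization of approximate saddle points, following the ideas of [1]. Textbook separation theorems are the only results we quote.

## 2 Terminology and tools

All spaces are real. We write $\mathcal L(U,W)$ for the space of continuous linear mappings from $U$ to $W$, and $W^*$ for the topological dual of $W$. Convex cones contain $0$. Such a cone $K$ is *pointed* if $K\cap(-K)=\{0\}$, and $K^*$ is the set of continuous linear functionals that are nonnegative on $K$.

Fix $e\in W$ and $H\subseteq W$, and put
$$w\prec w' \quad:\Longleftrightarrow\quad w'-w-e\in H.$$
A point $w_0\in M\subseteq W$ is *minimal* in $M$ if no $w\in M$ satisfies $w\prec w_0$. It is *maximal* if no $w\in M$ satisfies $w_0\prec w$. A *saddle point* of $\Phi:M_1\times M_2\to W$ is a pair $(p_0,q_0)$ such that $\Phi(p_0,q_0)$ is minimal in $\Phi[M_1\times\{q_0\}]$ and maximal in $\Phi[\{p_0\}\times M_2]$.

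We attach the prefix $(\lambda,e)$ to these notions when $H=\{w\mid\lambda(w)>0\}$ with $\lambda\in W^*$, and the prefix $(K,e)$ when $H=K\setminus\{0\}$. They are then the notions of [1]. For instance, $w_0$ is $(\lambda,e)$-minimal in $M$ exactly when $\lambda(w_0)\le\lambda(w)+\lambda(e)$ for all $w\in M$.

We use two standard forms of the separation theorem [6, Theorem 3.4].

**(T1)** Let $P,Q$ be disjoint nonempty convex sets in a topological linear space, with $P$ open and $\alpha P\subseteq P$ for all $\alpha>0$. Then some continuous linear functional $\ell$ satisfies $\ell<0$ on $P$ and $\ell\ge0$ on $Q$.

**(T2)** If $K$ is a closed convex cone in a locally convex space, then $w\in K$ if and only if $\mu(w)\ge0$ for all $\mu\in K^*$.

## 3 The vector-valued approximation problem

Throughout, $W$ is a locally convex Hausdorff space ordered by a closed pointed convex cone $K_W$, so that $w\le w'$ means $w'-w\in K_W$. The remaining data are:

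- normed spaces $X,U,V$ and linear mappings $A:X\to U$, $B:X\to V$, $C:X\to W$;
- a sublinear (positively homogeneous and subadditive) mapping $f:U\to W$;
- convex sets $\mathcal A\subseteq U$ and $\mathcal X\subseteq X$, a closed convex cone $K_V\subseteq V$, and $b\in V$.

The problem is to minimize
$$F(a,x):=C(x)+f(a-A(x))\quad\text{over}\quad S:=\{(a,x)\in\mathcal A\times\mathcal X\mid B(x)-b\in K_V\}.$$
The multipliers range over
$$\mathcal Y:=\{Y\in\mathcal L(U,W)\mid Y(u)\le f(u)\text{ for all }u\in U\},\qquad \mathcal Z:=\{Z\in\mathcal L(V,W)\mid Z[K_V]\subseteq K_W\}.$$
We always assume:

**(E)** For each $u\in U$ there is a $Y\in\mathcal Y$ with $Y(u)=f(u)$.

This setting contains that of [1]. There the Hahn-Banach extension property of $(U,W)$ is assumed, which means (E) for every sublinear mapping. The further requirements made there (reflexivity of $X,U,V$, continuity of $A,B,C,f$, and that $\mathcal A,\mathcal X,K_V$ be closed pointed cones) will not be used.

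## 4 Approximate saddle point theorems

Saddle points always refer to the Lagrangean
$$L(a,x,Y,Z):=C(x)+Y(a-A(x))+Z(b-B(x))$$
on $\mathcal D:=(\mathcal A\times\mathcal X)\times(\mathcal Y\times\mathcal Z)$. The definitions of $\mathcal Y$ and $\mathcal Z$ give
$$L(a,x,Y,Z)\le F(a,x)\qquad\text{for all }(a,x)\in S,\ (Y,Z)\in\mathcal Y\times\mathcal Z.\tag{1}$$

**Theorem 1** ([1, Theorem 2]) *Suppose that $W$ is a Banach space, $\mathcal L(U,W)$ is reflexive, $\mathcal Y$ is bounded, and $B(\bar x)-b\in\operatorname{int}K_V$ for some $(\bar a,\bar x)\in S$. Let $\lambda\in K_W^*\setminus(-K_W^*)$, $e\in K_W$ and $(a_0,x_0)\in S$. If $F(a_0,x_0)$ is $(\lambda,e)$-minimal in $F[S]$, then $(a_0,x_0,Y_0,Z_0)$ is a $(\lambda,e)$-saddle point of $L$ for some $Y_0\in\mathcal Y$ and $Z_0\in\mathcal Z$.*

**Proof.** Put $m:=\lambda(F(a_0,x_0))-\lambda(e)$, so that $\lambda\circ F\ge m$ on $S$. Since $\mathcal Y$ is nonempty and bounded, $s(\varphi):=\sup_{Y\in\mathcal Y}\varphi(Y)$ is a continuous sublinear functional on $\mathcal L(U,W)^*$. Write $\mu\otimes u$ for the functional $Y\mapsto\mu(Y(u))$. By (E),
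$$s(\mu\otimes u)=\mu(f(u))\qquad\text{for }\mu\in K_W^*,\ u\in U.\tag{2}$$

In $\mathcal L(U,W)^*\times V\times\mathbb R$ consider the nonempty convex sets
$$\begin{aligned}
P&:=\{(\varphi,v,r)\mid s(\varphi)+r<0,\ -v\in\operatorname{int}K_V\},\\
Q&:=\{(\lambda\otimes(a-A(x)),\ b-B(x),\ \lambda(C(x))-m)\mid(a,x)\in\mathcal A\times\mathcal X\}.
\end{aligned}$$
They are disjoint, because by (2) a common point would give $(a,x)\in S$ with $\lambda(F(a,x))<m$. Hence (T1) yields a functional $\ell$ with $\ell<0$ on $P$ and $\ell\ge0$ on $Q$. By reflexivity,
$$\ell(\varphi,v,r)=\varphi(Y_0)+v^*(v)+tr\tag{3}$$
for some $Y_0\in\mathcal L(U,W)$, $v^*\in V^*$ and $t\in\mathbb R$. If $q\in Q$ is the point given by $(\bar a,\bar x)$, then $q-(0,0,\rho)\in P$ for large $\rho>0$, so $0\le\ell(q)<t\rho$. Thus $t>0$, and we may assume $t=1$.

Let $\mu\in K_W^*$, $u\in U$ and $v\in K_V$. The points $(\mu\otimes u,0,-\mu(f(u)))$ and $(0,-v,0)$ lie in the closure of $P$, since adding $\varepsilon p$ with $p\in P$ and $\varepsilon>0$ moves them into $P$. Therefore
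$$\mu(Y_0(u))\le\mu(f(u))\qquad\text{and}\qquad v^*(v)\ge0.$$
The first inequality and (T2) give $Y_0\in\mathcal Y$. Choose $k\in K_W$ with $\lambda(k)=1$. The second inequality gives $Z_0:=v^*(\cdot)\,k\in\mathcal Z$.

Now $\ell\ge0$ on $Q$ says that $\lambda(L(a,x,Y_0,Z_0))\ge m$ on $\mathcal A\times\mathcal X$. Together with (1), this shows that for all $(a,x,Y,Z)\in\mathcal D$,
$$\lambda(L(a_0,x_0,Y,Z))\ \le\ \lambda(F(a_0,x_0))\ \le\ \lambda(L(a,x,Y_0,Z_0))+\lambda(e).$$
The choices $(Y,Z)=(Y_0,Z_0)$ and $(a,x)=(a_0,x_0)$ give the two saddle point conditions. ■

**Remark.** The theorem remains true if $W$, instead of $\mathcal L(U,W)$, is reflexive. The first coefficient of $\ell$ is then some $\Lambda\in\mathcal L(U,W)^{**}$. The bilinear form $(\mu,u)\mapsto\Lambda(\mu\otimes u)$ is bounded, so it equals $\mu(Y_0(u))$ for some $Y_0\in\mathcal L(U,W^{**})=\mathcal L(U,W)$. Thus (3) holds whenever $\varphi=\mu\otimes u$, and the proof uses it for no other $\varphi$. This admits, for example, $U=W=l_2$, where $\mathcal L(U,W)$ is not reflexive.

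The cone version follows by scalarization.

**Theorem 2** ([1, Theorem 6]) *Keep the assumptions in the first sentence of Theorem 1. Let $\tilde K\subseteq W$ be a pointed convex cone with $K_W\subseteq\operatorname{int}\tilde K\cup\{0\}$, and let $e\in K_W$ and $(a_0,x_0)\in S$. If $F(a_0,x_0)$ is $(\tilde K,e)$-minimal in $F[S]$, then $(a_0,x_0,Y_0,Z_0)$ is a $(K_W,e)$-saddle point of $L$ for some $Y_0\in\mathcal Y$ and $Z_0\in\mathcal Z$.*

**Proof.** If $K_W=\{0\}$, any $Y_0\in\mathcal Y$ and $Z_0=0$ will do. Otherwise $P:=-\operatorname{int}\tilde K$ is nonempty, and $0\notin P$ because $\tilde K$ is pointed. The set $Q:=F[S]+K_W-F(a_0,x_0)+e$ is convex, since $S$ is convex and $f$ is sublinear. It misses $P$ by minimality, since $\operatorname{int}\tilde K+K_W\subseteq\tilde K\setminus\{0\}$.

By (T1) there is a $\lambda\in W^*$ with $\lambda<0$ on $P$ and $\lambda\ge0$ on $Q$. Hence $\lambda>0$ on $K_W\setminus\{0\}$, and $F(a_0,x_0)$ is $(\lambda,e)$-minimal in $F[S]$. Theorem 1 provides a $(\lambda,e)$-saddle point $(a_0,x_0,Y_0,Z_0)$. It is a $(K_W,e)$-saddle point because $K_W\setminus\{0\}\subseteq\{w\mid\lambda(w)>0\}$. ■

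Finally we treat together the two characterizations and the error estimate of [1, Theorems 1, 3 and 5]. Nothing above depends on them.

**Theorem 3** *Let $e\in K_W$, and let $H$ be either $\{w\mid\lambda(w)>0\}$ with $\lambda\in K_W^*\setminus(-K_W^*)$, or $\tilde K\setminus\{0\}$ with a pointed convex cone $\tilde K\supseteq K_W\ne\{0\}$. For $(a_0,x_0,Y_0,Z_0)\in\mathcal D$ put $L_0:=L(a_0,x_0,Y_0,Z_0)$ and $F_0:=F(a_0,x_0)$. This point is a saddle point for $H$ and $e$ if and only if*

(i) *$L_0$ is minimal in $\{L(a,x,Y_0,Z_0)\mid(a,x)\in\mathcal A\times\mathcal X\}$;*

(ii) *$B(x_0)-b\in K_V$;*

(iii) *$F_0-L_0-e\notin H$.*

*In that case $F_0$ is minimal in $F[S]$ for $H$ and the error $\bar e:=e+F_0-L_0$.*

**Proof.** In both cases $H+K_W\subseteq H$, and there is a $k\in H\cap K_W$. We must show that $L_0$ is maximal in $M:=\{L(a_0,x_0,Y,Z)\mid(Y,Z)\in\mathcal Y\times\mathcal Z\}$ exactly when (ii) and (iii) hold.

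If (ii) fails, (T2) gives $v^*\in K_V^*$ with $v^*(b-B(x_0))=1$. Replacing $Z_0$ by $Z_0+v^*(\cdot)(e+k)\in\mathcal Z$ shows that $L_0+e+k\in M$, so $L_0$ is not maximal. If (ii) holds, then $F_0$ is the greatest element of $M$, by (1) and by (E) with $Z=0$. Since $H+K_W\subseteq H$, maximality of $L_0$ is then equivalent to (iii).

For the last assertion, suppose that $F_0-F(a,x)-\bar e=L_0-F(a,x)-e$ belongs to $H$ for some $(a,x)\in S$. Then (1) gives $L(a,x,Y_0,Z_0)\prec L_0$, contrary to (i). ■

**Remark.** The condition $K_W\ne\{0\}$ is used tacitly in the proof of [1, Theorem 3] and cannot be omitted. For $\tilde K=K_W=\{0\}$ every point of $\mathcal D$ is a saddle point, whether or not (ii) holds.
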